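# Finite-Time Quadrotor Tracking with a Finite-Gain Attitude Loop: A Necessary and Sufficient Condition on Memoryless Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time convergence requires a feedback that fails to be Lipschitz somewhere. This paper determines where, for position tracking of a quadrotor. A memoryless, possibly time-varying controller has eight feedback paths, leading from position, velocity, attitude and angular velocity to thrust and torque. Suppose that the controller is locally bounded, and that its velocity-to-thrust and angular-velocity-to-torque paths are locally Lipschitz. Then finite-time tracking is guaranteed from at most a null set of initial states, even if the other six paths are discontinuous. Conversely, consider a known model without wind, and a smooth reference with bounded acceleration, jerk and snap that stays away from free fall. One scalar square root in either of the two paths then gives almost global finite-time tracking, with the other seven paths locally Lipschitz. In particular, the torque can be continuously differentiable in the whole state. This controller switches on a clock. Under the same assumptions, a second, explicit controller needs no switching near the reference. With exponents close enough to one, it achieves finite-time position tracking for arbitrary tilt gains, including zero and negative gains.

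## I. Introduction

A quadrotor accelerates sideways by tilting its thrust. Its tracking controllers are therefore usually built from a position loop and an attitude loop, and their asymptotic and exponential convergence is well understood [2]–[4]. Finite-time convergence asks more of the attitude. In still air, once the position error has vanished for good, the tilt error and its rate have vanished too. Since Lipschitz dynamics cannot reach an equilibrium in finite time [5], finite-time quadrotor designs commonly give the attitude loop unbounded gain at zero error [6], [7]. The general theory provides homogeneous, implicit Lyapunov, time-varying and optimal constructions [8]–[11], and [12] is a recent review. These constructions do not prescribe which measurements and actuators may carry the non-Lipschitz terms.

Ali, Hashim and Jayasiri [1] proposed a different arrangement, with the aim of avoiding time-scale separation. Their fractional powers act only on the position error. Their attitude feedback is linear in the quaternion and rate errors, and receives an additional translational term. This raises a question: *can a position loop bring the vehicle onto its reference in finite time through an attitude loop of finite gain?* The necessary convergence of the tilt suggests that it cannot. The answer turns out to be yes, provided that the non-Lipschitz term is put in the right place.

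*Contributions:* Theorem 1 decides, for every choice of feedback paths required to have finite gain, whether almost global finite-time tracking by memoryless time-varying feedback is possible. Under Assumption 1 and without wind, it is possible exactly when the thrust may be non-Lipschitz in the linear velocity or the torque may be non-Lipschitz in the angular velocity. The controller of [1] does neither (Remark 1). Theorem 2 gives an explicit law whose fractional powers involve only translational errors. It is locally finite-time convergent in position for all real tilt gains, extends almost globally, and has a local error bound under small wind. To the author's knowledge, neither result has appeared before.

Several tools are borrowed. Lemma 2 is a local nonlinear version of the steering argument of Brockett [13], as completed by Abdelgalil and Georgiou [14]. Theorem 2 uses the small-degree homogenization of Bhat and Bernstein [8] and an implicit Lyapunov function [9]. Lemma 3 uses a standard cascade of the kind in [2] and solves an instance of the uniting problem of [15].

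*Organization:* Section II fixes notation and recalls two standard tools. Section III states the problem and derives the error dynamics. Section IV constructs the controllers and proves the theorems. Section V verifies the numerical gains, and Section VI concludes.

## II. Preliminaries and Math Notations

Write $z_I=[0,0,1]^\top$, $[x]_\times y=x\times y$ and $\lfloor s\rceil^\alpha=|s|^\alpha\operatorname{sgn}s$. For $x\in\mathbb R^3$, let $\bar x=(x_1,x_2)$. The connected group of real $n\times n$ matrices with positive determinant is $GL^+(n)$. Unit quaternions $Q=[q^\top,q_0]^\top\in\mathrm S^3$ have product $\odot$, identity $Q_I$, and rotation matrix
$$R(Q)=(q_0^2-q^\top q)\mathbb I+2qq^\top-2q_0[q]_\times .$$
The state space is the group $\mathcal X=\mathbb R^3\times\mathbb R^3\times\mathrm S^3\times\mathbb R^3$ with its standard volume.

A family of maps between Euclidean spaces is called *uniform* if its members are defined on a common ball about zero, map zero to zero, and have derivatives that are bounded and $\frac12$-Hölder with common constants. Compositions of uniform families are uniform. If the derivatives at zero have uniformly bounded inverses, the inverse function theorem shows that the local inverses are uniform. The corresponding statement holds for implicit functions.

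Solutions are understood in the sense of Filippov. They are ordinary solutions when the feedback is continuous in the state. The following standard consequence of the compactness and closure theorems for differential inclusions is used [16, Ch. 2].

**Fact 1.** Consider a smooth input-affine system on $\mathcal X$ with bounded measurable forcing. Let the feedback $k(t,X)$ be measurable and locally bounded on an open set $\mathcal D\subset\mathbb R_+\times\mathcal X$. Let $k_n$ be its convolution in $X$ with a smooth probability density supported within $1/n$ of the identity. If all solutions from $(t_0,X_0)$ exist on $[t_0,T]$, their graphs form a compact subset of $\mathcal D$. For large $n$, the solution under $k_n$ exists on $[t_0,T]$, and its uniform distance from that set of solutions tends to zero.

## III. Problem Formulation

The state is $X=(P,V,Q,\Omega)$, and the inputs are the thrust $\mathcal T$ and the torque $\Gamma$. The model is that of [1]:
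$$\dot P=V,\qquad \dot V=gz_I-\frac{\mathcal T}{m}R(Q)^\top z_I+\frac{F_d}{m},\tag{1}$$
$$\dot Q=\tfrac12Q\odot[\Omega^\top,0]^\top,\qquad J\dot\Omega=-[\Omega]_\times J\Omega+\Gamma.\tag{2}$$

**Assumption 1.**

- A1. The mass $m>0$ and the symmetric positive definite inertia $J$ are constant and known.
- A2. The reference $P_d$ is smooth, its derivatives of orders two to four are bounded, and $a(t):=\|gz_I-\ddot P_d(t)\|\ge a_0>0$.
- A3. The wind $F_d$ is a bounded measurable function of time.

A feedback is a map $(t,X)\mapsto(\mathcal T,\Gamma)$. It is *admissible* if it is locally bounded and continuous, apart from jumps at preassigned times, finitely many in each bounded interval. Its eight *paths* are the pairs in $\{\mathcal T,\Gamma\}\times\{P,V,Q,\Omega\}$. A path has *finite gain* if the input is locally Lipschitz in that signal, with the other signals fixed and a constant that is locally uniform in $(t,X)$.

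An initial state *settles* from time $t_0$ if there is a finite $T$ such that every solution from it is forward complete and satisfies $P(t)=P_d(t)$ for $t\ge T$. The problem is to determine which paths can have finite gain when almost every state settles.

### A. Errors and Error Dynamics

Set $n_d=(gz_I-\ddot P_d)/a$ and $R_d=R(Q_d)$. Choose $Q_d(0)$ with $R_d(0)^\top z_I=n_d(0)$, and propagate it with body rate $\Omega_d=R_d(n_d\times\dot n_d)$. Then $R_d^\top z_I=n_d$ at all times, and $\Omega_d,\dot\Omega_d$ are bounded. Thus $X_d=(P_d,\dot P_d,Q_d,\Omega_d)$ is a trajectory of the windless model.

With $\tilde P=P-P_d$, $\tilde V=V-\dot P_d$ and $\tilde Q=Q_d^{-1}\odot Q$, define
$$p=-R_d\tilde P/a,\qquad v=-R_d\tilde V/a,\qquad b=R(\tilde Q)^\top z_I.\tag{3}$$
The tilt error is $\xi=\bar b$, and the heading error is $\psi=2\tilde q_3$. To first order, $\chi=(\xi,\psi)$ equals $2(\tilde q_2,-\tilde q_1,\tilde q_3)$. Hence $\chi$ is a chart near $Q_I$, in which $b_3=\sqrt{1-\|\xi\|^2}$ and
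$$\dot\chi=G(\tilde Q)\big(\Omega-R(\tilde Q)\Omega_d\big),\qquad \ddot\chi=GJ^{-1}\Gamma+h(t,Q,\Omega).$$
Here $G$ and $h$ are smooth and $G$ is invertible. Introduce $u\in\mathbb R^4$ by
$$\mathcal T=ma(1+u_3),\qquad \Gamma=JG^{-1}\big([u_1,u_2,u_4]^\top-h\big).\tag{4}$$
Differentiating (3) gives
$$\dot p=v+Np,\qquad \dot v=(1+u_3)b-z_I+Nv+d,\qquad \ddot\xi=(u_1,u_2),\qquad\ddot\psi=u_4,\tag{5}$$
where $N(t)=-[\Omega_d]_\times-(\dot a/a)\mathbb I$ is bounded and $d=-R_dF_d/(ma)$.

Let $e=(p,v,\chi,\dot\chi)\in\mathbb R^{12}$, with the convention $\|e\|=\infty$ outside the chart. For $N=0$ and $d=0$, the linearization $(A,B)$ of (5) consists of integrator chains of lengths $4,4,2,2$, so it is controllable.

## IV. Control Synthesis

Two local controllers are constructed first. A common procedure then extends them to large errors, and the stability results follow. In Subsections A–C, $F_d=0$.

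### A. Control design with one square root

The controller alternates between two phases. A *collapse phase* removes one error coordinate. A *steering phase* uses a $C^1$ feedback to move the next coordinate into its place.

If the root is assigned to $(\mathcal T,V)$, the collapse law and its coordinates are
$$\begin{gathered}s=v_3,\qquad \eta=(p,\ \bar v-v_3\xi/b_3,\ \chi,\ \dot\chi),\\ 1+u_3=\frac{1-(Nv)_3-2\lfloor s\rceil^{1/2}}{b_3},\qquad u_1=u_2=u_4=0.\end{gathered}\tag{6}$$
If it is assigned to $(\Gamma,\Omega)$, they are
$$\begin{gathered}s=z_I^\top(\Omega-\Omega_d),\qquad \eta=(p,\ v,\ \chi,\ \bar\Omega-\bar\Omega_d),\\ u_3=0,\qquad \Gamma=[\Omega]_\times J\Omega+J\big(\dot\Omega_d-2\lfloor s\rceil^{1/2}z_I\big).\end{gathered}\tag{7}$$
In both cases write $y=(s,\eta)=Y_t(e)$. The families $Y_t$ and $Y_t^{-1}$ are uniform, and $\det DY_t(0)$ has constant sign by continuity. The closed loop is
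$$\dot s=-2\lfloor s\rceil^{1/2},\qquad\dot\eta=\Lambda(t,s,\eta),\qquad\Lambda(t,0,0)=0.\tag{8}$$
Near zero, $\Lambda$ is smooth in $(s,\eta)$, with derivatives bounded uniformly in $t$. For (6), this holds because $u_3$ cancels in the derivative of $\bar v-v_3\xi/b_3$.

Run (8) on $[t,t+1]$ from $(s_0,\eta_0)$, and define
$$H_t(s_0,\eta_0)=(s_0,\eta(t+1)),\qquad \Pi(s,\eta)=(0,\eta).$$

**Lemma 1.** *Near zero, (8) has unique forward solutions and its time-one map is $\Pi\circ H_t$. The families $H_t$ and $H_t^{-1}$ are uniform, and $\det DH_t(0)>0$.*

**Proof.** The first equation has the unique forward solution
$$s(t+\tau)=\operatorname{sgn}(s_0)\big(|s_0|^{1/2}-\tau\big)_+^2,$$
which vanishes at $\tau=1$ when $|s_0|\le1$. This proves the first assertion.

For $\tau>0$, this solution is $C^1$ in $s_0$, with derivative $\theta(\tau,s_0)=(1-\tau|s_0|^{-1/2})_+\in[0,1]$ and $\theta(\tau,0)=0$. Since $\theta$ increases with $|s_0|$,
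$$\int_0^1|\theta(\tau,s_0)-\theta(\tau,s_0')|\,d\tau=\tfrac12\big||s_0|^{1/2}-|s_0'|^{1/2}\big|\le\tfrac12|s_0-s_0'|^{1/2}.$$
Let $\Phi$ be the transition matrix of $\partial_\eta\Lambda$ along the solution, in elapsed time. Differentiation with respect to the initial data, justified by dominated convergence, gives
$$\frac{\partial\eta(t+1)}{\partial\eta_0}=\Phi(1,0),\qquad \frac{\partial\eta(t+1)}{\partial s_0}=\int_0^1\Phi(1,\tau)\,\partial_s\Lambda\;\theta(\tau,s_0)\,d\tau.$$
By Gronwall's inequality, the solution, $\Phi$ and $\partial_s\Lambda$ are Lipschitz in $(s_0,\eta_0)$, uniformly in $t$. Hence $H_t$ is uniform. Finally, $DH_t(0)=\operatorname{diag}(1,\Phi(1,0))$ has positive determinant and a uniformly bounded inverse. ∎

**Lemma 2.** *There is an absolute constant $\epsilon_0>0$ with the following property. Suppose that $\sup_t\|N\|\le\epsilon_0$, and let $\mathcal M\subset GL^+(12)$ be compact. There is an integer $\ell$, depending only on $\mathcal M$, such that for every uniform family $\phi_j$ with $D\phi_j(0)\in\mathcal M$ and any times $t_j\ge0$, there are admissible feedbacks for (5) whose flows from $t_j$ to $t_j+\ell$ equal $\phi_j$ on a common ball. As functions of $e$, indexed by $j$ and time, these feedbacks form a uniform family.*

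**Proof.** Choose $K$ so that $A_c=A+BK$ has eigenvalues $\pm2\pi\mathrm i n$, $n=1,\dots,6$. Then $\exp A_c=\mathbb I$. Put
$$U(\tau)=B^\top\exp\big(A_c^\top(1-\tau)\big)\Big(\int_0^1\exp(A_cr)BB^\top\exp(A_c^\top r)\,dr\Big)^{-1}.$$
From any starting time, apply $u=Ke+U(\tau)w$ for elapsed time $\tau\in[0,1]$, where $w\in\mathbb R^{12}$ is constant. Denote the solution of (5) by $E_\tau(e_0,w)$. These maps are uniform over $\tau$ and the starting time, and
$$\partial_{e_0}E_\tau(0,0)=\exp(A_c\tau)+O(\epsilon_0),\qquad\partial_wE_1(0,0)=\mathbb I+O(\epsilon_0).$$
The implied constants, and a bound on $\partial_wE_\tau(0,0)$, depend only on $A,B,K$.

First suppose that $\|D\phi_j(0)-\mathbb I\|\le\epsilon_0$. For small $\epsilon_0$, the equation $E_1(e_0,w)=\phi_j(e_0)$ has a uniform family of solutions $w_j(e_0)$, with $Dw_j(0)=O(\epsilon_0)$. The maps $\varphi_{j,\tau}(e_0)=E_\tau(e_0,w_j(e_0))$ therefore satisfy
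$$D\varphi_{j,\tau}(0)=\exp(A_c\tau)+O(\epsilon_0).$$
For small $\epsilon_0$, they have uniform inverses. The feedback
$$u=Ke+U(\tau)\,w_j\big(\varphi_{j,\tau}^{-1}(e)\big)$$
has the curves $\varphi_{j,\tau}(e_0)$ as its solutions, so it realizes $\phi_j$ in unit time.

In general, let $\mathcal U$ be the set of $M\in GL^+(12)$ such that $M$ and $M^{-1}$ are at distance less than $\epsilon_0$ from $\mathbb I$. By connectedness, the increasing open sets $\mathcal U^\ell$ cover $GL^+(12)$. One of them contains $\mathcal M$. Write $D\phi_j(0)=M_\ell\cdots M_1$ with $M_i\in\mathcal U$. Realize the linear maps $M_1,\dots,M_{\ell-1}$ in succession, followed by $\phi_j\circ(M_{\ell-1}\cdots M_1)^{-1}$, whose derivative at zero is $M_\ell$. ∎

The smallness of $N$ is no restriction. Replacing $t$ by $\lambda t$ preserves the form of (1)–(2), Assumption 1 and the finite-gain properties, and divides $N$ by $\lambda$. For this design, fix a time unit in which Lemma 2 applies.

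Let $\Sigma y=(-y_{12},y_1,\dots,y_{11})$, so that $\det\Sigma=1$, and set
$$\phi_{t,t'}=Y_{t'}^{-1}\circ H_{t'}^{-1}\circ\Sigma\circ Y_t,\qquad t,t'\ge0.\tag{9}$$
These maps and their inverses are uniform, and $\det D\phi_{t,t'}(0)>0$. Their derivatives at zero thus lie in one compact set $\mathcal M\subset GL^+(12)$. Take the corresponding $\ell$ and put $t_j=j(\ell+1)$.

The *single-root controller* realizes $\phi_{t_j,t_j+\ell}$ on $[t_j,t_j+\ell)$. It applies the collapse law on $[t_j+\ell,t_{j+1})$.

### B. Control design with arbitrary tilt gains

Let $0<\kappa<\frac12$, $\gamma_1=\gamma_2=1-2\kappa$ and $\gamma_3=1$. Define the translational terms
$$\Psi_i=-\sum_{j=1}^3\Big((K_p)_{ij}\lfloor p_j\rceil^{\gamma_i/(1+2\kappa)}+(K_v)_{ij}\lfloor v_j\rceil^{\gamma_i/(1+\kappa)}\Big).\tag{10}$$
For arbitrary real $k_q,k_\theta$, apply
$$(u_1,u_2)=-k_q\xi-k_\theta\dot\xi+\bar\Psi,\qquad u_3=\Psi_3,\qquad u_4=-\psi-2\dot\psi.\tag{11}$$
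The gains are
$$K_p=\begin{bmatrix}\frac{14}3&\frac1{45}&0\\[2pt]-1&0&0\\[2pt]-\frac{15584}3&-\frac{48512}9&45\end{bmatrix},\qquad K_v=\begin{bmatrix}120&120&-1\\[2pt]0&0&0\\[2pt]-\frac{2984}3&-\frac{51976}{45}&10\end{bmatrix}.\tag{12}$$
The third row feeds the lateral errors into the motion along the thrust axis, and the third column returns that motion to the torque. The vehicle's own axial dynamics thereby act as a compensator. Section V verifies the identity
$$\det\big(\operatorname{diag}(\lambda^4,\lambda^4,\lambda^2)+\lambda K_v+K_p\big)=(\lambda+1)^{10}.\tag{13}$$

### C. Extension to large initial errors

**Lemma 3.** *Let $k_1$ be an admissible feedback with positive thrust, defined on a ball about $e=0$, that makes $e=0$ uniformly asymptotically stable. For every sufficiently small $r_0>0$ there is an admissible feedback $k$ on $\mathbb R_+\times\mathcal X$, with positive thrust, such that:*

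*(a) $k$ is a convex combination of $k_1$ and a smooth feedback, with weights smooth in $X$, and $k=k_1$ on a fixed ball about $e=0$;*

*(b) for every $t_0$ and almost every initial state, there is a time at which every solution has $\|e\|\le r_0$ and after which only $k_1$ acts.*

**Proof.** *Step 1: a smooth feedback $k_0$.* Let $\sigma=-\epsilon(\tanh\tilde P+\tanh\tilde V)$ componentwise, with $\epsilon=a_0/7$. Then $\|\sigma\|<a_0/2$. Set
$$\mathcal T=m\|az_I-R_d\sigma\|,\quad c=\frac{az_I-R_d\sigma}{\|az_I-R_d\sigma\|},\quad Q_c=Q_d\odot\frac{[-c_2,c_1,0,1+c_3]^\top}{\sqrt{2+2c_3}}.$$
The thrust is positive and bounded, $c_3>0$, and $R(Q_c)^\top z_I=R_d^\top c$. By (1), the body rate $\Omega_c$ of $Q_c$ is a smooth function of $(t,P,V,Q)$. Put $\hat Q=Q_c^{-1}\odot Q$ and $\hat\Omega=\Omega-R(\hat Q)\Omega_c$. A smooth torque can then be chosen so that
$$\dot{\hat Q}=\tfrac12\hat Q\odot[\hat\Omega^\top,0]^\top,\qquad\dot{\hat\Omega}=-\hat q-\hat\Omega,\qquad \dot{\tilde V}=\sigma+O(\|\hat q\|).$$

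The function $2(1-\hat q_0)+\frac12\|\hat\Omega\|^2$ has derivative $-\|\hat\Omega\|^2$. By LaSalle's principle, $(\hat Q,\hat\Omega)$ tends to $(Q_I,0)$ or $(-Q_I,0)$. The first point is exponentially stable. The second is a hyperbolic saddle, whose stable set is null. At each time, $X\mapsto(\tilde P,\tilde V,\hat Q,\hat\Omega)$ is a diffeomorphism. Hence $(\hat Q,\hat\Omega)\to(Q_I,0)$ exponentially from almost every state.

For $\mathcal E=\frac12\|\tilde V\|^2+\epsilon\sum_i\log\cosh\tilde P_i$,
$$\dot{\mathcal E}\le-\epsilon\tilde V^\top\tanh\tilde V+C\sqrt{\mathcal E}\,\|\hat q\|.$$
Since $\hat q$ is integrable, $\mathcal E$ is bounded and $\tilde V^\top\tanh\tilde V$ is integrable. Barbalat's lemma gives $\tilde V\to0$. Then $\dot{\tilde V}=-\epsilon\tanh\tilde P+o(1)$ with $\tilde P$ uniformly continuous, which forces $\tilde P\to0$.

Near the reference, the closed loop is a cascade of exponentially stable systems with a linearly bounded interconnection. The norm of $(\tilde P,\tilde V,\hat q,\hat\Omega)$ is there uniformly equivalent to $\|e\|$. Thus $k_0$ makes $e=0$ uniformly asymptotically stable and almost globally attractive.

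*Step 2: joining the feedbacks.* For small $r_0$, there is a class-$\mathcal{KL}$ function $\beta$ such that, under either $k_0$ or $k_1$,
$$\|e(t)\|\le\beta(\|e(t')\|,t-t')\qquad\text{whenever }\|e(t')\|\le r_0,\ t\ge t'.$$
Let $r_+=r_0/2$. Choose positive $r_-<r_+$, $r_*\le r_-$ and $T$, in this order, with
$$\beta(\beta(2r_-,0),0)<r_+,\qquad\beta(r_*,0)<r_-,\qquad\beta(r_0,T)\le r_*.$$
Let $r(t)$ alternate between $r_-$ and $r_+$ on intervals of length $T$. Take a smooth cutoff $\vartheta$ with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty]$. Define
$$k=k_0+\vartheta\big(\|e\|/r(t)\big)(k_1-k_0).\tag{14}$$
This gives (a).

A solution starting in the basin of $k_0$ follows $k_0$ until the first time $t_1$ at which $\|e\|\le r_0$. Let $[t_2,t_3]$ be the first full $r_-$-interval after $t_1$. We claim that
$$\|e(t_3)\|\le\beta(2r_-,0).$$
If $\|e\|\le2r_-$ somewhere in $[t_2,t_3]$, apply the estimate for $k_0$ from the last such time. Otherwise, apply it from the last time in $[t_1,t_2]$ at which $\|e\|\le r_0$. Only $k_0$ acts from then until $t_3$, so $\|e(t_3)\|\le\beta(r_0,T)\le r_*$. This proves the claim.

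On the next interval the solution stays in $\|e\|<r_+$. It therefore follows $k_1$ and ends with $\|e\|\le r_*$. Afterwards it stays in $\|e\|<r_-$, where $k=k_1$. This proves (b). ∎

### D. Overall stability analysis

**Theorem 1.** *Let Assumption 1 hold.*

*(i) Consider a measurable, locally bounded feedback on an open set $\mathcal D\subset\mathbb R_+\times\mathcal X$. If both $(\mathcal T,V)$ and $(\Gamma,\Omega)$ have finite gain, then for every wind and every $t_0$, the states that settle form a null set.*

*(ii) Let $F_d=0$, and select either of these two paths. There is an admissible feedback on $\mathbb R_+\times\mathcal X$, with positive thrust, whose other seven paths have finite gain. Under it, the reference is uniformly stable, and for every $t_0$ and almost every initial state, $X(t)=X_d(t)$ after a finite time. If $(\mathcal T,V)$ is selected, the torque is $C^1$ in the whole state.*

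**Proof.** (i) Exhaust $\mathcal D$ by compact sets $\mathcal D_l$, each in the interior of the next. Fix $l$ and an integer $T>t_0$. Let $\mathcal S$ consist of the states that settle by time $T$ and whose solution graphs on $[t_0,T]$ lie in the interior of $\mathcal D_l$. By Fact 1, countably many such sets cover all settling states. It suffices to show that $\mathcal S$ is null.

Let $(\mathcal T_n,\Gamma_n)$ be the mollified feedback of Fact 1. For fixed $\Omega$, the quaternion equation generates isometries of $\mathrm S^3$. The gyroscopic term has zero divergence, as is seen in principal axes. The closed-loop divergence is therefore
$$-\frac1m\frac{\partial\mathcal T_n}{\partial V}R(Q)^\top z_I+\operatorname{tr}\Big(J^{-1}\frac{\partial\Gamma_n}{\partial\Omega}\Big).\tag{15}$$
Convolution preserves the partial Lipschitz bounds. For large $n$, (15) is thus at least $-L$ on $\mathcal D_l$, with $L$ independent of $n$.

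Let $\mathcal S_{n,\delta}$ be the set of initial states whose mollified solution stays in $\mathcal D_l$ on $[t_0,T]$ and has $\|\tilde P(T)\|\le\delta$. Its image at time $T$ has volume at most $C\delta^3$, where $C$ depends only on $\mathcal D_l$. Liouville's formula gives
$$\operatorname{vol}\mathcal S_{n,\delta}\le C\exp\big(L(T-t_0)\big)\delta^3.$$
By Fact 1, $\mathcal S\subset\liminf_n\mathcal S_{n,\delta}$. Fatou's lemma gives the same bound for the outer measure of $\mathcal S$. Letting $\delta\to0$ proves (i).

(ii) Use the single-root controller, and let $y^j=Y_{t_j}(e(t_j))$. By (9), the steering phase ends at $y=H_{t_j+\ell}^{-1}(\Sigma y^j)$. Lemma 1 then gives the exact recursion
$$y^{j+1}=\Pi\Sigma y^j=(0,y^j_1,\dots,y^j_{11}).\tag{16}$$
Hence $y^{j+12}=0$.

In a steering phase, $\|e\|$ grows at most exponentially, at a uniform rate. By (8), the same holds for $\|y\|$ in a collapse phase. Over any thirteen cycles, therefore, $\|e(t)\|\le C\|e(t_0)\|$ with a uniform $C$. A sufficiently small initial error thus stays in the ball where (16) is valid. It vanishes within time $13(\ell+1)$ and remains zero by forward uniqueness. In particular, $e=0$ is uniformly asymptotically stable, and the thrust is positive on a small ball.

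The controller is $C^1$ in $X$ except for the term $\lfloor s\rceil^{1/2}$. In (6), this term enters only the thrust, and $s$ depends only on $(t,V)$. In (7), it enters only the torque, and $s$ depends only on $(t,\Omega)$. The other seven paths thus have finite gain. The extension (14) preserves these properties, and Lemma 3 completes the proof. ∎

**Remark 1.** The controller of [1] has a thrust that is Lipschitz in $V$ and a torque that is polynomial in $\Omega$. With its boundary layer, it is locally bounded away from the singularity of its attitude extraction. Theorem 1(i) applies there, so the finite-time assertion of [1, Theorem 1] cannot hold as stated, even without wind. Its proof uses $s_t^\top\tanh s_t\ge k_s\|s_t\|$, which holds near zero only for $k_s=0$. No locally bounded redesign can restore the assertion while these two paths keep finite gain.

**Theorem 2.** *There is an absolute constant $\kappa_0\in(0,\frac12)$ with the following property. Let Assumption 1 hold, let $0<\kappa\le\kappa_0$, and let $k_q,k_\theta$ be any real numbers. Then there are $r,\delta_0,C>0$ such that the feedback (4), (10)–(12) satisfies the following.*

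*(i) If $F_d=0$, then $e=0$ is uniformly asymptotically stable. Every solution with $\|e(t_0)\|\le r$ has $\tilde P=\tilde V=0$ and $\xi=\dot\xi=0$ for $t\ge t_0+8/\kappa$.*

*(ii) If $\|F_d\|\le\delta\le\delta_0$ and $\|e(t_0)\|\le r$, then $\|\tilde P(t)\|\le C\delta^{1+2\kappa}$ for $t\ge t_0+8/\kappa$.*

*(iii) There is an admissible global feedback that agrees with this one near the reference, has positive thrust, is smooth in $(Q,\Omega)$, and makes almost every state settle when $F_d=0$.*

**Proof.** The heading equation is decoupled and exponentially stable. For $x=(p,v,\xi,\zeta)$, where $\zeta=\dot\xi$, define
$$f_\kappa(x)=\big(v,\ (\xi,\Psi_3),\ \zeta,\ \bar\Psi\big).$$
Let $W$ be diagonal, with entries $1+2\kappa$, $1+\kappa$, $1$ and $1-\kappa$ on the four blocks of $x$. For $\Delta_\rho=\rho^W$, (10) gives
$$f_\kappa(\Delta_\rho x)=\rho^{-\kappa}\Delta_\rho f_\kappa(x).$$

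At $\kappa=0$, $f_0(x)=A_1x$ is linear, with characteristic polynomial (13). Since $A_1+\frac34\mathbb I$ is Hurwitz, there is $S\succ0$ with $y^\top SA_1y\le-\frac34$ on the ellipsoid $y^\top Sy=1$. As $\kappa\to0$, $f_\kappa\to f_0$ uniformly on this ellipsoid, and $W\to\mathbb I$. Choose $\kappa_0$ so that, on the ellipsoid and for $\kappa\le\kappa_0$,
$$y^\top Sf_\kappa(y)\le-\tfrac12,\qquad\tfrac12\le y^\top SWy\le2.\tag{17}$$
This choice depends only on the numbers in (12).

For $x\ne0$, let $\mathcal L(x)$ be the value of $\rho$ for which $y=\Delta_\rho^{-1}x$ lies on the ellipsoid. By (17), $y^\top Sy$ has negative derivative in $\rho$. Hence $\mathcal L$ is well defined and smooth off zero. With $\mathcal L(0)=0$, it is continuous, positive definite and proper. Implicit differentiation gives, with $\rho=\mathcal L$,
$$\dot{\mathcal L}=\rho^{1-\kappa}\,\frac{y^\top S\big(f_\kappa(y)+\rho^\kappa\Delta_\rho^{-1}\mathcal R\big)}{y^\top SWy},$$
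where (5) and (11) give the remainder
$$\mathcal R=\Big(Np,\ \ Nv+\big(u_3\xi,\,(1+u_3)(b_3-1)\big)+d,\ \ 0,\ \ -k_q\xi-k_\theta\zeta\Big).$$

For small $\rho$, both $u_3$ and $\xi$ are $O(\rho)$, and $b_3-1=O(\rho^2)$. The three nonzero blocks of $\rho^\kappa\Delta_\rho^{-1}\mathcal R$ are therefore
$$O(\rho^\kappa),\qquad O(\rho^\kappa+\rho+\delta/\rho),\qquad O(\rho^{2\kappa}+\rho^\kappa).$$
Choose $\rho_0\le1$ and $C_1>0$ so that their contribution to the numerator is at most $\frac14$ when $C_1\delta<\rho\le\rho_0$. Then
$$\dot{\mathcal L}\le-\tfrac18\mathcal L^{1-\kappa}\qquad\text{for }C_1\delta<\mathcal L\le\rho_0.\tag{18}$$

Decrease $\rho_0$ and choose $r$ so that $\|e(t_0)\|\le r$ implies $\mathcal L<\rho_0$ initially, and so that the solution stays in the chart with positive thrust while $\mathcal L\le\rho_0$. Take $\delta_0<\rho_0/C_1$. By (18), $\mathcal L$ remains below $\rho_0$ and is at most $C_1\delta$ after time $8\rho_0^\kappa/\kappa\le8/\kappa$.

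Taking $\delta=0$ proves (i). The estimate $\|\tilde P\|=a\|p\|=O(\mathcal L^{1+2\kappa})$ proves (ii). The local law is smooth in $(Q,\Omega)$ because $\Psi$ depends only on $(t,P,V)$, so Lemma 3 proves (iii). ∎

**Remark 2.** With $k_q=k_\theta=0$, the commanded tilt acceleration depends only on the translational errors, yet the tilt comes to rest in finite time. Attitude measurements are still used in the smooth transformation (4), in the heading loop, and away from the reference.

**Remark 3.** Some coupling into the altitude is unavoidable. Consider hover without wind, under a stabilizing admissible feedback for which $(\Gamma,\Omega)$ has finite gain. Suppose that, near hover, $\mathcal T=mg/b_3$ whenever $\tilde P_3=\tilde V_3=0$. The closed loop then restricts to this submanifold, where the thrust does not depend on $V$. The proof of Theorem 1(i), with $\delta^2$ in place of $\delta^3$, shows that almost no nearby state of the submanifold settles.

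## V. Numerical Results

The only numerical input to the proofs is (13), which can be checked exactly. Let $k_{ij}$ be the entries of $K_p+\lambda K_v$, and put $D=\lambda^2+10\lambda+45$. Expanding the determinant gives
$$\lambda^8D+\lambda^4(k_{11}D+\lambda k_{31})+(k_{12}D+\lambda k_{32}).$$
The gains (12) yield
$$\begin{aligned}\big(120\lambda+\tfrac{14}3\big)D-\tfrac{2984}3\lambda^2-\tfrac{15584}3\lambda&=120\lambda^3+210\lambda^2+252\lambda+210,\\ \big(120\lambda+\tfrac1{45}\big)D-\tfrac{51976}{45}\lambda^2-\tfrac{48512}9\lambda&=120\lambda^3+45\lambda^2+10\lambda+1.\end{aligned}$$
The coefficients of the determinant are thus $1,10,45,120,210,252,210,120,45,10,1$, which proves (13).

The reference $P_d=[2\sin0.3t,\ 4\sin0.15t,\ 2+0.1t]^\top$ used in [1] satisfies A2 with $a_0=g$, so both theorems apply to it. No simulations are reported. The constant $\kappa_0$ and the local radii have not been evaluated, and they may be very small.

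## VI. Conclusion

Finite-time position tracking does not require an attitude loop of unbounded gain. It requires the closed loop to collapse volume, and only the velocity-to-thrust and angular-velocity-to-torque paths can do so. For a known windless model and references satisfying Assumption 1, either path alone is sufficient when the feedback may follow a clock. If fractional powers of position and velocity are allowed in both inputs, an explicit law works near the reference without switching and with arbitrary tilt gains. Whether the thrust path alone suffices for time-invariant feedback at hover is not decided here.
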